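# UNIFORM SPANNING TREES AND LEAST-ABSOLUTE-VALUE FITS TO LARGE TWO-WAY TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper finds the limiting distribution of the optimal linear programming basis when an additive model is fitted to an $r$ by $c$ table by least absolute values. There is one observation per cell, and $r$ and $c$ increase in bounded ratio. The errors are independent, with a common bounded density that is positive and twice differentiable at its median. Under any fixed linear rule for breaking ties, the basis approaches a uniformly distributed spanning tree in total variation. A sharper local estimate gives the asymptotic probability that the fit is unique. For odd square tables with symmetric errors, this probability is asymptotic to $4(0.30812\ldots)^r$. The dimension of the set of optimal fits is also obtained, together with the expected number of its extreme points when $r$ and $c$ are even.

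## INTRODUCTION

A standard resistant way to separate the row and column effects in a table is to minimize the sum of the absolute residuals. This least-absolute-value (LAV) problem is a linear program. Its dual is a capacitated transportation problem, and a basis is a spanning tree on the rows and columns. The analyst who solves it usually finds that the answer is not unique.

Armstrong and Frome [2] used the tree structure to prove that, with one observation per cell, alternative optimal bases always exist when $\min(r,c)$ is even. For the remaining shapes they reported from computational experience that alternative fits are still the more likely outcome. They also observed that these fits may differ greatly, and that listing all the extreme ones is generally impractical. Kemperman [8] gives further deterministic theory. To quantify these observations one needs the distribution of the optimal basis.

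Koenker and Bassett [10] wrote the exact density of an LAV estimate as a sum over bases, and that formula is the starting point here. Knight [9] and Portnoy [13] evaluated it asymptotically for a fixed number of parameters. Knight's work suggests that a basis should be weighted by its squared determinant, which would make all spanning trees equally likely. In a table, however, the number of parameters grows like the square root of the sample size, and terms that are negligible in fixed dimension contribute at order one.

Chiang, Galvao, Wei, and Wu [6] recently found the limiting distribution of a fixed number of covariate coefficients in this regime. Spanning trees in the assignment problem are studied in [5]. We know of no earlier determination of the law of the basis in a large table, or of the probability of uniqueness. Our Fourier calculation follows the method used to count zero-one matrices with given margins [3,4,7], and the estimates needed are proved below.

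Section 2 states the assumptions and describes the optimal bases. Section 3 evaluates the probability that a specified tree is optimal, for all trees of bounded mean square degree, and deduces that the basis is asymptotically uniform. The evaluation has relative error $o(1)$, so it also applies to exponentially rare events. Section 4 uses it to find how often alternative fits occur, how many there are, and how far apart they can be. Numerical values are given in Section 5.

## 2. TWO-WAY TABLE

### 2.1 Definition of Model

Let

$$y_{ij}=\mu+\tau_i+\beta_j+\varepsilon_{ij},\qquad i=1,\ldots,r;\quad j=1,\ldots,c.$$

The following assumptions are in force throughout.

**(A1)** The errors are independent with a common bounded density $f$. Their median is zero, $f(0)>0$, and $f$ has a second-order Taylor expansion at zero.

**(A2)** Both $r$ and $c$ tend to infinity, with $r/c$ bounded away from zero and infinity.

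The normal, logistic, Cauchy, and centered exponential distributions all satisfy (A1). Subtract the true effects and multiply the data by $2f(0)$. In the new units,

$$2f(t)=1+\lambda t+\nu t^2+o(t^2).\tag{2.1}$$

In the original units, $\lambda=f'(0)/(2f(0)^2)$, which vanishes for symmetric errors. Let $F$ be the distribution function in the new units, and put $g=2F-1$.

A *line* is a row or a column, and line $\ell$ has $k_\ell$ cells. A cell $e=(i,j)$ is an edge joining lines $i$ and $j$. Put

$$n=r+c,\quad p=n-1,\quad N=rc,\quad h=p/N,\quad \omega=hp,\quad \kappa=r^{c-1}c^{r-1}.$$

Then $\kappa$ is the number of spanning trees, and $\omega=2+r/c+c/r+o(1)$.

Let $V$ be the space of additive tables $u_{ij}=x_i-x_j$, where the $x_\ell$ are called *potentials*. Let $H$ be the orthogonal projection on $V$. Its diagonal entries equal $h$. An *optimal fit* minimizes $\sum_e|\varepsilon_e-u_e|$ over $V$, so uniqueness always refers to the fitted values.

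Tables are treated as vectors, with Euclidean norm $|\cdot|$ and norms $|\cdot|_4$ and $|\cdot|_\infty$. The table $u^2$ has entries $u_e^2$. The table of ones is $\mathbf 1$, and $\mathbf 1_T$ is the indicator of a set $T$ of cells. The letter $C$ denotes constants that depend only on $f$ and the bound in (A2), unless otherwise indicated.

### 2.2 Optimal Bases

With probability one, no alternating sum of errors around a cycle vanishes. The cells interpolated by any $u\in V$ then form a forest. If the forest is disconnected, one component can be shifted slightly in either direction with a linear change in the objective. Hence every extreme point of the optimal set interpolates a spanning tree.

Let $u$ interpolate the spanning tree $T$. Put $\sigma_e=\operatorname{sign}(u_e-\varepsilon_e)$ off $T$ and $\sigma_e=0$ on $T$. There is a unique table $w$, supported on $T$, for which all line sums of $\sigma+w$ vanish. We then say that $\sigma$ *balances* $w$. Stripping leaves shows that $w$ is integral.

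A small displacement $v\in V$ changes the objective by

$$\sum_{e\in T}\bigl(|v_e|-w_ev_e\bigr),\tag{2.2}$$

and the entries $v_e$, $e\in T$, are coordinates on $V$. Thus $u$ is optimal if and only if all $|w_e|\le1$. In that case $u$ is an extreme point, and the dimension of the optimal set is the number of nonzero $w_e$.

Suppose that deleting $e$ from $T$ leaves $a$ rows and $b$ columns on one side. Add the equations for these rows and subtract those for these columns. This expresses $w_e$ as a sum of $a(c-b)+b(r-a)-1$ signs. Therefore $w_e$ is odd exactly when $ac+br$ is even, and we call such an edge *free*. This is the parity argument of [2], applied edge by edge. It shows that **the dimension of the optimal set is the number of free edges in any optimal tree.**

A *signed basis* $(T,w)$ has $w_e=\pm1$ on the free edges of $T$ and $w_e=0$ elsewhere. Let $P(T,w)$ be the probability that it is optimal. Conditioning on the errors in $T$ gives

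$$P(T,w)=\int_V\ \prod_{e\in T}f(u_e)\,B(u)\,du.\tag{2.3}$$

Here $B(u)$ is the probability that independent signs with means $g(u_e)$, $e\notin T$, balance $w$. The measure $du$ is Lebesgue measure on the potentials with one of them fixed at zero. By unimodularity it is also Lebesgue measure on $(u_e)_{e\in T}$. By the matrix-tree theorem, the normal law $\mathcal N(0,H)$ has density $(2\pi)^{-p/2}\kappa^{1/2}e^{-|u|^2/2}$ with respect to $du$.

A *linear rule* breaks ties by successively maximizing linear functionals that together separate the points of $V$. The functionals may depend on $r$ and $c$, but not on the data. For each free edge of $T$, the rule prefers one of the two directions of the coordinate $v_e$. By (2.2), $T$ is selected exactly when it is optimal and none of the preferred directions is costless. Each rule therefore determines signs $w(T)$ such that

$$\Pr(T\text{ is selected})=P(T,w(T)).\tag{2.4}$$

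## 3. DISTRIBUTION OF THE OPTIMAL BASIS

Let $D_\ell$ be the degree of line $\ell$ in $T$. Define

$$\|T\|=\Bigl(\sum_\ell D_\ell^2\Bigr)^{1/2},\qquad d=H\mathbf 1_T-h\mathbf 1.$$

Then $\sqrt n\le\|T\|\le2n$, the table $d$ is orthogonal to $\mathbf 1$, and

$$|d|^2=\frac1c\sum_i(D_i-p/r)^2+\frac1r\sum_j(D_j-p/c)^2.$$

**THEOREM 3.1:** Assume (A1) and (A2), and fix $A$. Uniformly over signed bases with $\|T\|\le A\sqrt n$,

$$P(T,w)=\frac{1+o(1)}{\kappa}\exp\Bigl\{-\lambda\,d'w+\frac{\lambda^2}{2}\bigl(|d|^2-2\bigr)\Bigr\}.\tag{3.1}$$

If $\lambda=0$, then, given that $(T,w)$ is optimal, the law of the corresponding fit is within $o(1)$ of $\mathcal N(-Hw,H)$ in total variation, again uniformly.

**THEOREM 3.2:** Assume (A1) and (A2). For any linear rule, the total variation distance between the selected basis and a uniform spanning tree tends to zero. If $\lambda=0$, the same is true of the distance between the joint law of the basis and the fit, and the law obtained by drawing $T$ uniformly and then $u$ from $\mathcal N(-Hw(T),H)$.

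The proof has two stages. Bounds that lose a factor $e^{C\|T\|}$ first confine the relevant integrals to a set where $|u|_4$ is bounded. On that set the integrands can be expanded.

### 3.1 Preliminary Estimates

Write $v\in V$ in terms of its row means and centered column means. Jensen's inequality shows that the resulting potentials satisfy $n\sum x_\ell^4\le C|v|_4^4$. Hence

$$|v|_\infty\le Cn^{-1/4}|v|_4,\qquad \sum_{e\in T}v_e^2\le Cn^{-1/2}\|T\|\,|v|_4^2.\tag{3.2}$$

If $w$ is supported on $T$ and $|w|_\infty\le1$, its line sums are bounded by the degrees. Hence

$$|Hw|\le Cn^{-1/2}\|T\|,\qquad |Hw|_\infty\le C\|T\|/n.\tag{3.3}$$

For a nonnegative vector $z$ and $b>0$,

$$\sum_\ell\min(z_\ell^2,bz_\ell)\ge\min(|z|^2,b|z|).\tag{3.4}$$

Put $W(x)=\min(n^{3/2}x^4,nx^2)$. If $u_{ij}=x_i-x_j$, then $|u|_4^4\le8n\sum x_\ell^4$. So (3.4) gives

$$|u|_4^4>\Lambda\ge8\quad\Longrightarrow\quad\sum_\ell W(x_\ell)\ge\sqrt{\Lambda n/8}.\tag{3.5}$$

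Finally, suppose that $k$ is of order $n$ and that, on an interval $I$,

$$0\le\psi(x)\le\min\{kx^2/3,\ Cn|x|^3+CW(x)\}.$$

Since $e^\psi\le1+\psi e^{kx^2/3}$,

$$\int_I e^{-kx^2/2+\psi(x)}dx\le\sqrt{2\pi/k}\,\bigl(1+O(n^{-1/2})\bigr).\tag{3.6}$$

**LEMMA 3.1:** Let $\|T\|=O(\sqrt n)$. Let $m,v\in V$ have bounded norms, with $|m|_\infty\to0$. If $u$ has law $\mathcal N(m,H)$, then

$$|u|_4^4-3\omega,\qquad \sum_{e\in T}u_e^2-\omega,\qquad v'u^2-h\,v'\mathbf 1,\qquad |Hu^2|^2-(3\omega-4)$$

tend to zero in probability. Also, $Y(u)=\sum_e(u_e^3-3hu_e)$ is asymptotically normal with mean zero and variance $6(\omega-2)$.

**PROOF:** First let $m=0$. We may write $u_{ij}=\alpha_i+b_j-\bar b$, where the $\alpha_i\sim\mathcal N(0,1/c)$ and $b_j\sim\mathcal N(0,1/r)$ are independent. The first limit follows on expanding the fourth power and applying the law of large numbers.

The second and third quantities have mean zero. Their variances are

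$$2\sum_{e,e'\in T}H_{ee'}^2=O(\|T\|^2/n^2)\qquad\text{and}\qquad 2\sum_{e,e'}v_ev_{e'}H_{ee'}^2\le2h|v|^2,$$

and both tend to zero.

Computing the row and column means of $u^2$ gives $|Hu^2|^2=\omega+2r/c+2c/r+o_P(1)$, which is the fourth limit. Expanding the cube gives

$$Y(u)=\sum_i(c\alpha_i^3-3\alpha_i)+\sum_j(rb_j^3-3b_j)+o_P(1).$$

The two sums have independent, identically distributed terms, and their variances are $6r/c$ and $6c/r$.

Now shift by $m$. Since $|m|_4\to0$, the first four quantities change by $o_P(1)$; for the second, use (3.2). The change in $Y$ is $3m'(u^2-h\mathbf 1)+3(m^2)'u+\sum m_e^3$, which is also $o_P(1)$. ∎

### 3.2 The Probability of Balance

Let $\sigma_e$, $e\notin T$, be independent signs with means $\gamma_e$, and put $\gamma_e=0$ on $T$. For angles $\varphi_\ell$, write

$$t_{ij}=\varphi_i-\varphi_j,\qquad \Phi=\prod_{e\notin T}(\cos t_e+\mathrm i\gamma_e\sin t_e),\qquad G=(2/\pi)^{p/2}\kappa^{-1/2}.$$

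By Fourier inversion, any prescribed set of line sums of $\sigma$ has probability at most the mean of $|\Phi|$ over the torus $(\mathbb R/\pi\mathbb Z)^n$. Call a point of the torus *$\Lambda$-central* if it has a real representative with $|t|_4^4\le\Lambda$.

**LEMMA 3.2:** There is a $\delta>0$ with the following property. Let $T$ be a forest of maximum degree $\Delta\le\delta n$, and let $|\gamma|_\infty\le n^{-1/4}$. Then the mean of $|\Phi|$ is at most $e^{C(\sqrt n+\Delta)}G$. For fixed $\Lambda\ge8$ and large $n$, the points that are not $\Lambda$-central contribute at most

$$e^{C(\sqrt n+\Delta)-\sqrt{\Lambda n}/C}\,G,$$

with $C$ independent of $\Lambda$. The first bound also holds for a subtable containing at least half the rows and half the columns, with $G$ computed for that subtable.

**PROOF:** We have $|\Phi|\le\exp\{-\frac12(1-n^{-1/2})\sum_{e\notin T}\sin^2t_e\}$.

Put $\zeta_\ell=e^{2\mathrm i\varphi_\ell}$, and let $\bar\zeta$ be the mean of $\zeta_j$ over the columns. Then

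$$4\sum_e\sin^2t_e=\sum_\ell k_\ell|\zeta_\ell-\bar\zeta|^2,\qquad 4\sum_{e\in T}\sin^2t_e\le2\Delta\sum_\ell|\zeta_\ell-\bar\zeta|^2.$$

Omitting $T$ therefore reduces the full sum by a fraction at most $2\Delta/\min(r,c)$. This fraction is at most $1/2$ when $\delta$ is small.

Let $2\theta$ be the argument of $\bar\zeta$. Let $s_1$ and $s_2$ be the means of $\sin^2(\varphi_\ell-\theta)$ over the rows and the columns, respectively. Then $s_2\le1/2$ and

$$\sum_e\sin^2t_e=N(s_1+s_2-2s_1s_2).$$

Where the last factor exceeds $n^{-1/2}$, we have $|\Phi|\le e^{-n^{3/2}/C}$. This is negligible, since $G\ge n^{-n}$. Elsewhere $s_2\le n^{-1/2}$, and the factor is at least $(1-2n^{-1/2})(s_1+s_2)$.

The integrand and the regions are invariant under a common rotation of the angles. At the cost of a factor $O(n^2)$, we may therefore require $|\theta|\le n^{-2}$. Then $N(s_1+s_2)=\sum k_\ell\sin^2\varphi_\ell+O(1)$, and so

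$$|\Phi|\le C\prod_\ell\exp\{-\tfrac12k_\ell'\sin^2\varphi_\ell\},\qquad k'_\ell=k_\ell\bigl(1-O(n^{-1/2}+\Delta/n)\bigr)\ge k_\ell/3.$$

Take representatives $|\varphi_\ell|\le\pi/2$, and apply (3.6) with

$$\psi(x)=\tfrac12k'_\ell(x^2-\sin^2x)+\delta W(x).$$

This is permitted for small $\delta$, because $\sin^2x\ge4x^2/\pi^2$. The product of the resulting bounds, divided by $\pi^n$, is at most $e^{C(\sqrt n+\Delta)}G$.

We have thus proved the first bound with the additional weight $e^{\delta\sum W(\varphi_\ell)}$ in the integrand. The second bound follows from (3.5). The same argument applies to a subtable. ∎

**LEMMA 3.3:** Let $(T,w)$ be a signed basis with $\|T\|=O(\sqrt n)$. Suppose that $|\gamma|=O(1)$ and $|\gamma|_\infty\le n^{-1/4}$. Then

$$\Pr(\sigma\text{ balances }w)=(1+o(1))\,G\exp\bigl\{\omega/4-|H(\gamma+w)|^2/2\bigr\}.$$

**PROOF:** The parity condition on $w$ makes $e^{\mathrm iw't}\Phi$ periodic with period $\pi$ in each angle. The required probability is the mean of this function over the torus.

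Fix $\Lambda$ larger than $4\omega$, and large enough that the noncentral contribution in Lemma 3.2 is $o(G)$. Fix one angle at zero. By (3.2), the central points correspond bijectively to $\{t\in V:|t|_4^4\le\Lambda\}$, and $|t|_\infty\to0$ on this set. Here

$$\log(\cos t_e+\mathrm i\gamma_e\sin t_e)=\mathrm i\gamma_et_e-\frac{t_e^2}{2}-\frac{t_e^4}{12}+O\bigl(t_e^6+|\gamma_et_e^3|+\gamma_e^2t_e^2\bigr).$$

The errors sum to $o(1)$. The central contribution is therefore $G$ times the expectation under $\mathcal N(0,H)$, restricted to this set, of

$$\exp\Bigl\{\mathrm i(\gamma+w)'t+\frac12\sum_{e\in T}t_e^2-\frac1{12}|t|_4^4+o(1)\Bigr\}.$$

The real part of the exponent is bounded, by (3.2). By Lemma 3.1 it equals $\omega/2-\omega/4+o_P(1)$, and the set has probability tending to one. The normal characteristic function now gives the result with an additive error $o(G)$. This is also a relative error, because $|H(\gamma+w)|$ is bounded. ∎

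### 3.3 A Bound for Every Tree

For any $s\in V$, balance implies $s'\sigma=-s'w$. Exponential tilting therefore gives

$$B(u)=e^{-s'w}\prod_{e\notin T}\bigl(\cosh s_e-g(u_e)\sinh s_e\bigr)\,\widetilde B.\tag{3.7}$$

Here $\widetilde B$ is the probability of balance for independent signs with means

$$\gamma_e=\frac{g(u_e)-\tanh s_e}{1-g(u_e)\tanh s_e}.\tag{3.8}$$

**LEMMA 3.4:** For large $n$, every signed basis satisfies $P(T,w)\le e^{C\|T\|}/\kappa$. For fixed $\Lambda\ge8$ and large $n$, the part of (2.3) with $|u|_4^4>\Lambda$ is at most $e^{C\|T\|-\sqrt{\Lambda n}/C}/\kappa$. The constant does not depend on $\Lambda$.

**PROOF:** Fix small constants $\eta$ and $\delta$. Let $\hat x_\ell$ be $x_\ell$ truncated to $[-\eta,\eta]$. Call the potentials of $u$ *centered* if $|\sum_j\hat x_j|\le1/n$, the sum being over columns. For each $u$, the common shifts that center its potentials include an interval of length $n^{-2}$.

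Given centered potentials, take $s_{ij}=\hat x_i-\hat x_j$. Then $|s|^2\ge\sum k_\ell\hat x_\ell^2-2$. Also, $s_e$ lies between zero and $u_e$, so monotonicity of $g$ gives

$$\cosh s_e-g(u_e)\sinh s_e\le\cosh s_e-g(s_e)\sinh s_e\le e^{-s_e^2/2+C|s_e|^3}.$$

From (3.7),

$$B(u)\le C\widetilde B\prod_\ell\exp\bigl\{-k_\ell\hat x_\ell^2/2+Cn|\hat x_\ell|^3+2D_\ell|\hat x_\ell|\bigr\}.\tag{3.9}$$

The constant multiplying the cubic term does not depend on $\eta$.

Call a line *exceptional* if $|x_\ell|>n^{-1/4}$. If some centering of $u$ has more than $\delta n$ exceptional lines, then (3.9) gives $B(u)\le e^{-n^{3/2}/C}$. Since $\prod_{e\in T}f(u_e)$ integrates to one, all such $u$ contribute negligibly.

For the remaining $u$, average over the centering shifts. At the cost of a factor $n^2$, this replaces the integral over $V$ by an integral over centered $x\in\mathbb R^n$ with at most $\delta n$ exceptional lines.

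Delete the exceptional lines and the at most $2/\delta$ lines of degree greater than $\delta n$. In the remaining subtable $s=u$, so (3.8) gives $\gamma_e=O(n^{-1/2})$. Condition on the signs outside this subtable and apply Lemma 3.2. Each deletion changes $G$ by a factor $O(\sqrt n)$, whereas $W(\hat x_\ell)\ge\sqrt n$ for an exceptional line. Thus

$$\widetilde B\le e^{C\|T\|}\,G\prod_\ell e^{\delta W(\hat x_\ell)}.$$

We shall bound the integral with one further factor $\prod e^{\delta W(\hat x_\ell)}$ inserted. Put $\psi(x)=Cn|x|^3+2\delta W(x)$, and choose $\eta$ and $\delta$ so that $2\psi(x)\le k_\ell x^2/3$ on $[-\eta,\eta]$.

Fix the set of *far* lines, those with $|x_\ell|>\eta$, and root $T$ at a line that is not far. Retain the factor $f(u_e)$ for the edge joining each far line to its parent. For every other edge, use

$$f(u_{ij})\le\tfrac12\exp\{C(|\hat x_i|+|\hat x_j|)\},$$

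which follows from (2.1) and the boundedness of $f$. Integrate from the leaves toward the root. Each retained density integrates to at most one. Summing over the possible sets of far lines gives the bound

$$e^{C\|T\|}\,2^{-p}G\prod_\ell(I_\ell+J_\ell),$$

where

$$I_\ell=\int_{-\eta}^{\eta}e^{-k_\ell x^2/2+\psi(x)+CD_\ell|x|}dx,\qquad J_\ell=2e^{-k_\ell\eta^2/3+CD_\ell}.$$

Apply the Cauchy-Schwarz inequality to $I_\ell$ under the law $\mathcal N(0,1/k_\ell)$, and use (3.6). In $J_\ell$, use $CD_\ell\le k_\ell\eta^2/6+C'D_\ell^2/n$. The result is

$$I_\ell+J_\ell\le\sqrt{2\pi/k_\ell}\,\exp\{CD_\ell/\sqrt n+CD_\ell^2/n\}.$$

The exponents sum to $O(\|T\|)$, and $2^{-p}G\prod\sqrt{2\pi/k_\ell}\le C/\kappa$. This proves the first assertion.

If $|u|_4^4>\Lambda$, the inserted factor is at least $e^{\delta\sqrt{\Lambda n/8}}$. This follows from (3.5) when there is no far line, and from $W(\eta)=n\eta^2$ otherwise. The second assertion follows. ∎

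### 3.4 Proof of Theorem 3.1

It suffices to consider an arbitrary sequence of signed bases with $\|T\|\le A\sqrt n$. Choose a fixed $\Lambda>4\omega$ so large that, by Lemma 3.4, the complement of

$$U=\{u\in V:|u|_4^4\le\Lambda\}$$

contributes $o(1/\kappa)$ to (2.3). On $U$, (3.2) shows that $|u|_\infty=O(n^{-1/4})$ and $\sum_{e\in T}u_e^2=O(1)$.

Use (3.7) with $s=u$. From (2.1), as $t\to0$,

$$\log\{\cosh t-g(t)\sinh t\}=-\frac{t^2}2-\frac{\lambda t^3}2-\Bigl(\frac14+\frac\nu3\Bigr)t^4+o(t^4),$$

$$\log 2f(t)=\lambda t+(\nu-\lambda^2/2)t^2+o(t^2).$$

Equation (3.8) gives $\gamma_e=\lambda u_e^2/2+O(|u_e|^3)$ off $T$. Hence $|\gamma-\lambda u^2/2|\to0$ uniformly on $U$, and Lemma 3.3 applies. Define

$$m=-Hw+\lambda\bigl(d-\tfrac12h\mathbf 1\bigr).$$

Collecting terms, the integrand of (2.3) on $U$ is $\kappa^{-1}$ times the density of $\mathcal N(m,H)$ times

$$\exp\{-\tfrac12\lambda Y(u)+R(u)+o(1)\},\tag{3.10}$$

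where

$$\begin{aligned}R(u)={}&\frac{|m|^2-|Hw|^2}{2}+\frac\omega4-\Bigl(\frac14+\frac\nu3\Bigr)|u|_4^4+\Bigl(\frac12+\nu-\frac{\lambda^2}2\Bigr)\sum_{e\in T}u_e^2\\&-\frac\lambda2\,w'Hu^2-\frac{\lambda^2}{8}|Hu^2|^2.\end{aligned}$$

By (3.3), $|m|=O(1)$ and $|m|_\infty=O(n^{-1/2})$. Thus $R$ is bounded on $U$, and Lemma 3.1 applies. Since $d'\mathbf 1=0$,

$$\frac{|m|^2-|Hw|^2}2=-\lambda\,d'w+\frac\lambda2h\,w'\mathbf 1+\frac{\lambda^2}2\Bigl(|d|^2+\frac\omega4\Bigr).$$

Substitute the four limits in Lemma 3.1. The terms in $\nu$ cancel, as do those in $w'\mathbf 1$ and those not involving $\lambda$. This leaves

$$R(u)=-\lambda\,d'w+\frac{\lambda^2}{2}|d|^2+\lambda^2\Bigl(\frac12-\frac{3\omega}4\Bigr)+o_P(1).\tag{3.11}$$

The set $U$ is convex and has probability tending to one under $\mathcal N(m,H)$. On $U$, the gradient $3H(u^2-h\mathbf 1)$ of $Y$ has bounded norm. Extend $Y$ from $U$ to a function on $V$ with the same Lipschitz constant. The extension is bounded in probability, so Gaussian concentration bounds each of its exponential moments. Consequently (3.10), restricted to $U$, is uniformly integrable.

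By Lemma 3.1, the factor $e^{-\lambda Y/2}$ therefore contributes $\exp\{3\lambda^2(\omega-2)/4\}$ asymptotically. Combining this with (3.11) proves (3.1).

When $\lambda=0$, we have $m=-Hw$, and (3.10) is bounded on $U$ and tends to one in probability. It therefore tends to one in mean, which proves the total variation statement. ∎

### 3.5 Proof of Theorem 3.2

The number of spanning trees with given degrees is (see [12])

$$\frac{(c-1)!}{\prod_i(D_i-1)!}\cdot\frac{(r-1)!}{\prod_j(D_j-1)!}.\tag{3.12}$$

In a uniform tree, the numbers $D_i-1$ are therefore independent Poisson variables of mean $(c-1)/r$, conditioned on their sum. The corresponding statement holds, independently, for the columns.

**LEMMA 3.5:** Suppose that the row degrees of a random tree are independent, identically distributed variables of variance $v_1$, conditioned on their sum being equal to its mean. Suppose that the same holds, independently, for the columns, with variance $v_2$. Assume that each conditioning event has probability at least of order $n^{-1/2}$, and that each exponential moment of the unconditioned variables is bounded in $n$. Then

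$$|d|^2-(r/c)v_1-(c/r)v_2\to0$$

in probability. Moreover, for every $b>0$ there is an $A$ such that

$$E\bigl[e^{b\|T\|};\ \|T\|>A\sqrt n\bigr]\to0.$$

**PROOF:** Before conditioning, Chebyshev's inequality bounds the probability of a fixed deviation in either term of $|d|^2$ by $O(1/n)$. Conditioning multiplies this by $O(\sqrt n)$, which proves the first assertion.

By (3.4), $\|T\|\le\sum_\ell\min(D_\ell^2/\sqrt n,D_\ell)$. Before conditioning,

$$E\exp\{(b+1)\min(D_\ell^2/\sqrt n,D_\ell)\}=1+O(n^{-1/2}).$$

Hence $Ee^{(b+1)\|T\|}\le e^{A_0\sqrt n}$ for some $A_0$. Any $A>A_0$ will do. ∎

For a uniform tree, the lemma gives $|d|^2\to2$ in probability. It also gives an $A$ for which $\|T\|\le A\sqrt n$ with probability tending to one.

Sum (2.4) over these trees, once for $f$ and once for the reflected density $f(-t)$. The signs $w(T)$ are the same in both cases, while $\lambda$ changes sign. Each sum is at most one. Averaging the two and using (3.1) gives

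$$E\Bigl[\cosh\bigl(\lambda\,d'w(T)\bigr)\,e^{\lambda^2(|d|^2-2)/2};\ \|T\|\le A\sqrt n\Bigr]\le1+o(1),$$

where the expectation is over a uniform tree. Since $\cosh t>1$ for $t\neq0$, it follows that $\lambda\,d'w(T)\to0$ in probability.

Thus $\kappa P(T,w(T))\to1$ in probability under the uniform distribution, which implies convergence in total variation. The joint statement follows from the second part of Theorem 3.1. ∎

## 4. ALTERNATIVE OPTIMAL SOLUTIONS

### 4.1 The Probability of a Unique Fit

By [2], the fit is almost surely not unique when $\min(r,c)$ is even. We therefore take $r\le c$ with $r$ odd.

Let $\chi=\cosh$ if $c$ is odd and $\chi=\sinh$ if $c$ is even. Define $z_1,z_2>0$ by

$$z_1\chi'(z_1)/\chi(z_1)=(c-1)/r,\qquad z_2\tanh z_2=(r-1)/c,$$

and put

$$a_1=(-1)^{c-1}\frac{2z_1}{\sinh2z_1},\qquad a_2=\frac{2z_2}{\sinh2z_2}.$$

**THEOREM 4.1:** Assume (A1) and (A2), with $r$ odd and $r\le c$. If $c$ is even, assume also that $c/r$ is bounded away from one. Then the probability that the optimal fit is unique is asymptotic to

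$$\frac{4e^{\lambda^2(a_1+a_2)/2}}{\sqrt{(1+a_1)(1+a_2)}}\ \chi(z_1)^r(\cosh z_2)^c\Bigl(\frac{c-1}{erz_1}\Bigr)^{c-1}\Bigl(\frac{r-1}{ecz_2}\Bigr)^{r-1}.\tag{4.1}$$

In particular, for odd square tables it is asymptotic to

$$4\,e^{\lambda^2(z^2-1)}\Bigl(\frac{\sinh z}{e}\Bigr)^{2r},\qquad\text{where } z\tanh z=1.\tag{4.2}$$

**PROOF:** The fit is unique exactly when some $(T,0)$ is optimal, and these events are disjoint. The pair $(T,0)$ is a signed basis exactly when every line has an even number of cells outside $T$, that is, when $D_\ell\equiv k_\ell\pmod2$ for all $\ell$.

Let $\mathcal T$ be the set of such trees. By (3.12),

$$\frac{|\mathcal T|}{\kappa}=\frac{(c-1)!\,[t^{c-1}]\chi(t)^r}{r^{c-1}}\cdot\frac{(r-1)!\,[t^{r-1}](\cosh t)^c}{c^{r-1}},\tag{4.3}$$

where $[t^k]$ extracts the coefficient of $t^k$.

For a uniform member of $\mathcal T$, the numbers $D_i-1$ are independent variables with generating function $\chi(z_1t)/\chi(z_1)$, conditioned on their sum. Before conditioning, their mean is $(c-1)/r$ and their variance is $(1+a_1)(c-1)/r$. Our assumptions keep $z_1$ and $z_2$ in a compact subset of $(0,\infty)$. The local central limit theorem, with span two, shows that the conditioning event has probability asymptotic to

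$$2\{2\pi(c-1)(1+a_1)\}^{-1/2}.$$

By Stirling's formula, the first factor of (4.3) is asymptotic to

$$2(1+a_1)^{-1/2}\chi(z_1)^r\{(c-1)/(erz_1)\}^{c-1}.$$

The columns are treated in the same way.

Lemma 3.5 now applies to a uniform member of $\mathcal T$. Together with Lemma 3.4, it shows that for a suitable $A$ the trees with $\|T\|>A\sqrt n$ contribute $o(|\mathcal T|/\kappa)$. On the other trees $|d|^2$ is bounded, and it equals $2+a_1+a_2+o_P(1)$. Summing (3.1) with $w=0$ gives (4.1).

For $r=c$, both $z_1$ and $z_2$ equal $z+O(1/r)$. Replacing them by $z$ changes (4.1) by a factor $1+o(1)$, since they are stationary points of $(\cosh t)^rt^{1-r}$. Finally, $1+2z/\sinh2z=z^2$ and $(\cosh z)/z=\sinh z$. These identities give (4.2). ∎

### 4.2 The Size of the Optimal Set

Root a tree at a column. Every other line is then the top of a subtree, consisting of that line and its descendants. These subtrees have a branching-process limit of the kind studied by Aldous [1].

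Suppose that $r/c\to\rho$. Consider the process in which a row has a Poisson number of column children with mean $1/\rho$, and a column has a Poisson number of row children with mean $\rho$. This process is critical, so its total progeny is finite almost surely.

**LEMMA 4.1:** Give the rows fixed labels $\pm1$, in proportions tending to one half, and let $T$ be uniform. Consider a bounded function of the labelled subtree below a line and of the label, if any, of its parent. Its average over the rows converges in probability to its expectation in the branching process started at a row, with independent fair labels. The corresponding statement holds for the nonroot columns.

**PROOF:** Let every nonroot line choose a parent independently and uniformly on the opposite side. The result is a tree with probability $\kappa/(c^rr^{c-1})=1/c$, and that tree is uniform. In the unconditioned mapping, the Poisson limit of the binomial distribution shows that each finite labelled subtree has the stated limiting probability.

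Restrict the function to subtrees with at most $L$ lines. Changing one choice changes at most $2L+1$ terms of the sum. McDiarmid's inequality [11] states that a function of $p$ independent variables, which each variable can change by at most $b$, deviates from its mean by $t$ with probability at most $2e^{-2t^2/(pb^2)}$. A fixed deviation of the average therefore has exponentially small probability, and this remains true after conditioning on a tree.

The limiting proportion of subtrees with more than $L$ lines tends to zero as $L\to\infty$. So the restriction can be removed. ∎

Let $(\xi_1,\xi_2)$ be the solution in $[-1,1]^2$ of

$$\xi_1=(-1)^ce^{(c/r)(\xi_2-1)},\qquad\xi_2=(-1)^re^{(r/c)(\xi_1-1)}.\tag{4.4}$$

It is unique because the composite of the two maps has derivative of modulus less than one on $[-1,1)$.

**THEOREM 4.2:** Under (A1) and (A2), the dimension of the set of optimal fits is

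$$\tfrac12r(1+\xi_1)+\tfrac12c(1+\xi_2)+o_P(n).$$

If $r$ and $c$ are both even, the dimension is $r+c-1$ almost surely, and the expected number of optimal extreme points is asymptotic to $2^{r+c-1}$.

**PROOF:** Pass to a subsequence on which $r/c$ converges and the two parities are fixed. By Section 2.2 and Theorem 3.2, it suffices to count the free edges of a uniform tree.

The edge above a subtree with $a$ rows and $b$ columns is free when $(-1)^{ac+br}=1$. The expectations of this sign, for the branching processes started at a row and at a column, satisfy the limiting form of (4.4). Lemma 4.1 gives the first assertion.

If $r$ and $c$ are even, every edge is free. The expected number of extreme points is $\sum_{T,w}P(T,w)$. For $\|T\|\le A\sqrt n$,

$$\sum_we^{-\lambda d'w}=2^p\prod_{e\in T}\cosh(\lambda d_e)=2^p(1+o(1)),$$

because (3.2) and (3.3) give $\sum_{e\in T}d_e^2\to0$. Since $|d|^2\to2$ in probability, Theorem 3.1 shows that these trees contribute $2^p(1+o(1))$. By Lemmas 3.4 and 3.5, the others contribute $o(2^p)$ when $A$ is large. ∎

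### 4.3 The Spread of the Optimal Estimates

Alternative fits can differ by as much as the sampling error. Let $Q$ be the mean of the first $r/2$ row effects minus the mean of the others. In the original units, the nominal standard error of its LAV estimate is $1/(f(0)\sqrt N)$. Let $Q^+$ and $Q^-$ be the largest and smallest estimates given by optimal fits.

Let $K$ be the total number of rows in the branching process started at a row. Let $S_K$ be a sum of $K$ independent fair signs.

**THEOREM 4.3:** Assume (A1) with $f'(0)=0$. Let $r$ and $c$ be even and tend to infinity, with $r/c\to\rho\in(0,\infty)$. Then

$$f(0)\sqrt N\,(Q^\pm-Q)\ \Longrightarrow\ \mathcal N(\pm\vartheta,1),\qquad\vartheta=\sqrt\rho\;E\bigl(|S_K|/K\bigr)>0.$$

**PROOF:** Label the rows in the two halves by $s_i=1$ and $s_i=-1$, and put $v_{ij}=s_i/\sqrt N$. The standardized estimate is $v'u$, and $|v|=1$. Use a linear rule that first maximizes $v'u$ and then the sum of the potentials relative to the root.

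Consider an edge whose subtree has label sum $S$. Raising all potentials in that subtree is the preferred direction exactly when $S\ge0$. Let $\epsilon(S)=1$ for $S\ge0$ and $\epsilon(S)=-1$ otherwise. By (2.2), $w_e=-\epsilon(S)$ if the lower endpoint of $e$ is a row, and $w_e=\epsilon(S)$ if it is a column.

By Theorem 3.2, $v'u$ is asymptotically a standard normal variable plus the independent shift $-v'w(T)$, with $T$ uniform. Apply Lemma 4.1 to this shift. Edges whose lower endpoint is a column contribute zero in the limit, because the parent's label is independent of the subtree. The other edges contribute

$$\sqrt\rho\,E[s\,\epsilon(S_K)],$$

where $s$ is the label of the top row. By exchangeability of the labels, this equals $\vartheta$.

Reversing the rule reverses every $w_e$, which gives the result for $Q^-$. ∎

## 5. NUMERICAL EXAMPLES

The root in (4.2) is $z=1.19968\ldots$. For large odd square tables, the probability of a unique fit is therefore asymptotic to

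$$4\,e^{(0.43923\ldots)\lambda^2}(0.30812\ldots)^r.$$

The exponential rate is the same for every density satisfying (A1). For symmetric densities, the leading constant is the same as well.

Exhibit 1 compares this expression, for $\lambda=0$, with the exact proportion of trees in (4.3). Neither column is claimed to be the exact probability for a small table.

**EXHIBIT 1.** *Proportion of Spanning Trees with No Free Edge*

| $r=c$ | Exact proportion | Expression (4.2) |
|---|---|---|
| 3 | 0.1111 | 0.1170 |
| 5 | 0.01082 | 0.01111 |
| 7 | 0.001036 | 0.001055 |

Exhibit 2 gives the limits in Theorem 4.2 for nearly square tables. Even when both dimensions are odd, more than a third of the degrees of freedom remain undetermined.

**EXHIBIT 2.** *Limiting Dimension of the Optimal Set when $r/c\to1$*

| Parities of $r$ and $c$ | Dimension divided by $r+c$ |
|---|---|
| Both even | 1 |
| One even, one odd | 0.442 |
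| Both odd | 0.361 |

For even square tables, the constant in Theorem 4.3 satisfies

$$\vartheta\ge\Pr(K=1)=\exp(e^{-1}-1)>0.53.$$

The limiting distributions of the largest and smallest optimal estimates of $Q$ are thus centered more than one standard error apart.

## 6. DISCUSSION

For large tables satisfying (A1) and (A2), these results confirm what Armstrong and Frome observed. The optimal set has dimension proportional to $r+c$ with probability tending to one, whatever the parities. Theorem 3.2 also transfers any distributional limit theorem for uniform spanning trees of the complete bipartite graph to the pattern of zero residuals under a linear rule.

Some restrictions remain. Replicated cells, missing cells, and tables with $c/r\to\infty$ have not been treated. Theorem 4.1 omits tables of mixed parity with $c/r\to1$, although Theorem 4.2 includes them. The double exponential density does not satisfy (A1). For it, only the upper bound of Lemma 3.4 is asserted, whose proof requires just that $f$ be bounded and Lipschitz at zero.

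The secondary criteria proposed in [2] are not linear rules, so Theorem 3.2 does not describe the particular fits they select. The results of Section 4 concern the entire optimal set and do not depend on how ties are broken.
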